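\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\heading}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\title{Mean Multiparameter Persistence Landscapes\\Determine Noisy Shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
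Confidence bands for multiparameter persistence landscapes estimate a mean, so they can separate two shapes only if the mean landscapes differ. We study this question for the first landscape, in homological degree one, of the density--Rips bifiltration of $N\ge D+2$ points in $\R^D$ observed with Gaussian noise. We prove that, for almost every small smooth perturbation of the density kernel, the mean landscapes over any interval of bandwidths determine the entire law of the point cloud up to isometry and relabeling. One kernel serves for all shapes, which need be neither regular nor generic. On a given compact analytic model one bandwidth suffices, and the uniform distance between mean landscapes is equivalent to the Hellinger distance between the laws of the clouds, with constants that do not deteriorate as the noise grows. Comparing confidence bands is therefore optimal, up to a constant factor in sample size, among all isometry-invariant tests. In contrast, the means of all single-parameter Vietoris--Rips landscapes together do not determine the law of a noisy cloud.
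\end{abstract}

\section{Introduction}

\emph{Persistent homology} (PH) describes a point cloud by the homology of a growing family of simplicial complexes. The \emph{persistence landscape} \cite{Bub15} turns this description into a function, which can be averaged over repeated samples. Information may be lost when passing from the cloud to its homology, from the homology to one landscape function, and from a random function to its mean. Inference about the mean landscape is useful only for the differences between populations that survive all three steps.

\emph{Multiparameter persistent homology} (MPH) \cite{CZ09} allows the complexes to be filtered by estimated density as well as by scale, and has its own landscapes \cite{Vip20}. Garc\'ia-Redondo, Monod and Wang \cite{GMW25} proved a functional central limit theorem for them and constructed confidence bands for their mean. Their experiments use the first landscape in degree one of noisy samples from surfaces, with a kernel density estimate as the second parameter, and find that it separates the surfaces better than its single-parameter version. This raises three questions. Which shapes can the bands distinguish? How many more samples do they need than a method with access to the full point clouds? And is the advantage of the second parameter a theorem?

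Earlier work gives stability of mean landscapes and of the laws of sampled diagrams \cite{CFL15,BGMP14,GM24}. Inverse results recover generic finite families of diagrams from their average landscape \cite{Bub20}, certain generic point clouds from their barcodes \cite{BHL24}, and a point cloud from the labeled diagrams of its subsets \cite{SWB22}. In the thermodynamic limit, expected Betti numbers and Euler characteristics fail to identify the sampling density \cite{VFKS,FH24}. On the quantitative side, Bagchi et al.~\cite{BMMV26} show that separation of diagrams need not survive averaging and obtain power bounds under a template model for diagrams, while Biagetti et al.~\cite{BCC26} measure and optimize numerically the Fisher information retained by topological summaries. We know of no earlier result in which a mean landscape identifies arbitrary shapes or controls the statistical distance between the underlying data.

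This paper answers the three questions for the statistic of \cite{GMW25}, after an arbitrarily small random smooth perturbation of the density kernel. We prove: (i) an \emph{identifiability theorem}, by which the mean landscapes determine the law of every noisy point cloud up to isometry (Theorem~\ref{thm:ident}); (ii) an \emph{equivalence with the Hellinger distance} on analytic models, which makes confidence bands optimal up to a constant factor (Theorem~\ref{thm:hell} and Corollary~\ref{cor:bands}); and (iii) a \emph{separation from single-parameter persistence}, for which (i) is false even if all levels and homological degrees are used (Theorem~\ref{thm:single}).

The main step is to differentiate the mean landscape with respect to the kernel, once for each pair of points. This isolates a single configuration, by a theorem of Boutin and Kemper \cite{BK04}. The use of such mixed derivatives is borrowed from nonlinear inverse problems \cite{KLU18}. The passage from one pair of laws to a whole family adapts the dimension argument of Sontag \cite{Son02}, in the spirit of prevalent embedding theorems \cite{SYC91}. The comparison with the Hellinger distance uses an ideal of coefficients, as in Bautin's method \cite{Rou98} and in singular learning theory \cite{Wat09}.

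\section{Background}

Throughout, $D\ge2$ and $N\ge D+2$ are fixed, and homology has coefficients in a field.

\subsection{Density--Rips Bifiltrations and Their Landscapes}

\heading{Landscapes of a Point Cloud.}
A \emph{kernel} is a smooth function $\kappa:[0,\infty)\to(0,1]$ with $\kappa(0)=1$, $\kappa'<0$ and $\kappa(u)\to0$ as $u\to\infty$. It is applied to squared distances, so the Gaussian kernel is $e^{-u/2}$. For a cloud $x=(x_1,\dots,x_N)\in(\R^D)^N$ and a pair $e=\{i,j\}$ of distinct indices, write
\[
u_e(x)=|x_i-x_j|^2,\qquad f_i(x)=\frac1N\sum_{j=1}^N\kappa(|x_i-x_j|^2),\qquad f=(f_1,\dots,f_N).
\]
The \emph{density--Rips complex} $R_{r,a}(x)$ has vertex set $\{i:f_i(x)\ge a\}$, and its simplices are the sets of vertices of diameter at most $r$. It is empty for $r<0$.

\begin{definition}[First Landscape in Degree One \cite{Vip20}]
For $z=(r,a)\in[0,1]^2$, with the convention $\sup\emptyset=0$, let
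\[
\lambda(x;z)=\sup\big\{\epsilon>0:\ \mathrm H_1(R_{r-\epsilon,a+\epsilon}(x))\to \mathrm H_1(R_{r+\epsilon,a-\epsilon}(x))\text{ is nonzero}\big\}.
\]
The \emph{mean landscape} of a random cloud $X$ at bandwidth $h>0$ is $\mu_X^h(z)=\E\,\lambda(X/h;z)$.
\end{definition}

Thus lengths are measured in units of the bandwidth. We have $0\le\lambda\le1$. If all distances and all $f_i$ change by at most $\epsilon$, the bifiltrations are $\epsilon$-interleaved and $\lambda$ changes by at most $\epsilon$.

\heading{Almost Every Kernel.}
Fix any kernel $\kappa_0$, and a smooth function $\phi$ that is positive on $(-1,1)$ and zero elsewhere. Enumerate the pairs of rationals $0<w_l<p_l$ and put $\phi_l(u)=\varepsilon_l\,\phi((u-p_l)/w_l)$. Here the $\varepsilon_l>0$ are any constants so small that
\[
\sum_l\|\phi_l\|_{C^k}<\infty\quad\text{for every }k,\qquad \sum_l|\phi_l'|\le\tfrac12|\kappa_0'|.
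\]
For $\xi\in[-1,1]^{\mathbb N}$, the function $\kappa_\xi=\kappa_0+\sum_l\xi_l\phi_l$ is a kernel with $\kappa_\xi'\le\frac12\kappa_0'$ and $\kappa_\xi'(0)=\kappa_0'(0)$. It depends continuously on $\xi$ in every $C^k$ norm. A statement holds for \emph{almost every kernel} if it holds for $\kappa=\kappa_\xi$ with probability one when the $\xi_l$ are independent and uniform on $[-1,1]$. The kernel is drawn once and then fixed: the expectation in $\mu_X^h$ is over $X$ only. The perturbation can be made as small as desired in $C^\infty$.

For every open interval $I\subset(0,\infty)$, the $\phi_l$ supported in $I$ span a dense subspace of $C_c^\infty(I)$. To see this, mollify a test function with a narrow copy of $\phi$ and approximate the convolution by Riemann sums.

\subsection{Shape Laws and Two Classical Results}

\heading{Shape Laws.}
Let $\X=\{x\in(\R^D)^N:\sum_ix_i=0\}$, let $m=\dim\X$, and let $\bar x\in\X$ denote the centered copy of a cloud $x$. The group $G=O(D)\times S_N$ acts on $\X$, and $\lambda(\cdot\,;z)$ is invariant under $G$ and under translations. The \emph{shape law} of a random cloud $X$ is the law of $g\bar X$, where $g$ is uniform on $G$ and independent of $X$. It carries the same information as the law of $X$ up to isometry and relabeling. Its density on $\X$ is the \emph{shape density}. If $X$ and $X'$ have shape densities $p$ and $p'$, we write $\Hel(X,X')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. This bounds the total variation distance, so
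\begin{equation}\label{eq:upper}
\|\mu_X^h-\mu_{X'}^h\|_\infty\le\Hel(X,X').
\end{equation}

A \emph{noisy cloud} is $X=Y+\sigma Z$, where $Y$ is any random cloud, $\sigma>0$, and $Z$ is an independent standard Gaussian vector in $(\R^D)^N$. The points of $Y$ may be dependent. The shape law of $X$ is the convolution of that of $Y$ with a Gaussian on $\X$. It therefore has a real-analytic density and, for given $\sigma$, determines the shape law of $Y$.

\heading{Reconstruction and Division.}
We use the following two results.

\begin{lemma}[{\cite[Theorem 1.6 of the arXiv version]{BK04}}]\label{lem:bk}
For $N\ge D+2$ there is a nonzero polynomial $\Pi$ on $\X$ with the following property. If $\Pi(x)\neq0$ and $x'\in\X$ has the same multiset of pairwise distances as $x$, then $x'\in Gx$.
\end{lemma}

The polynomial in \cite{BK04} is defined on $(\R^D)^N$; we restrict it to a translate of $\X$ on which it is nonzero.

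\begin{lemma}[{Cartan; see \cite[Chapter II, Section D]{GR65}}]\label{lem:cartan}
Let $c_1,\dots,c_K$ be holomorphic on an open neighborhood $W$ of $\tau_0\in\C^k$. There are a polydisc $W'\subset W$ centered at $\tau_0$ and a constant $C$ such that every bounded holomorphic function $c$ on $W$, whose germ at $\tau_0$ lies in the ideal generated by $c_1,\dots,c_K$, can be written on $W'$ as $c=\sum_i c_ig_i$ with $g_i$ holomorphic and $\sup_{W'}|g_i|\le C\sup_W|c|$.
\end{lemma}

\section{An Identifiability Theorem for Mean Multiparameter Persistence Landscapes}

\begin{theorem}[Mean Landscapes Determine Shape Laws]\label{thm:ident}
Almost every kernel has the following property. Let $X$ and $X'$ be any two random clouds with real-analytic shape densities, for instance any two noisy clouds. If their shape laws differ, then $\mu_X^h\ne\mu_{X'}^h$ for all but finitely many $h$ in each bounded interval $(0,h_0]$.
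\end{theorem}

The null set of excluded kernels does not depend on $X$ and $X'$. In particular, the means of this one landscape function determine the joint law of the full persistence modules in all degrees. For independent samples from a shape, we obtain the following.

\begin{corollary}\label{cor:iid}
Almost every kernel has the following property. Let $\nu,\nu'$ be any Borel probability measures on $\R^D$ that are not related by an isometry. There is $N_0$ such that, for all $N\ge N_0$ and $\sigma>0$, samples of $N$ independent points from $\nu$ and from $\nu'$, with Gaussian noise of level $\sigma$, have different mean landscapes at all but finitely many bandwidths in each bounded interval.
\end{corollary}

We prove the theorem by studying the linear functionals
\[
T_zQ=\int_\X Q(x)\,\lambda(x;z)\,dx,
\]
which depend on $\xi$. The first lemma shows that at high density levels they involve the kernel only at short distances. For $b>0$, put $a(b)=1-(1-\kappa_0(b))/(2N)$.

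\begin{lemma}\label{lem:local}
Let $z=(r,a)$ with $a\ge a(b)$. For every $\xi$, we have $\lambda(x;z)=0$ unless $u_e(x)<4b$ for all $e$. Hence $T_zQ$ is defined for every continuous $Q$, is continuous in $\xi$, and depends only on the restriction of $\kappa_\xi$ to $[0,4b]$.
\end{lemma}

\begin{proof}
If $\lambda(x;z)>0$, then $f_i(x)>a(b)$ for some $i$. For each pair $e$ containing $i$,
\[
\frac{1-\kappa_0(u_e)}{2N}\le\frac{1-\kappa_\xi(u_e)}N\le1-f_i<\frac{1-\kappa_0(b)}{2N},
\]
so $u_e<b$. The triangle inequality gives the claim.
\end{proof}

Next we find clouds whose only loop passes through every point, so that the landscape is a minimum of density values. Define
\[
M(v)=\min(v_1,\dots,v_{N-1}),\qquad\Gamma=\{v\in\R^N:v_1=\dots=v_{N-1}\}.
\]

\begin{lemma}\label{lem:polygon}
For every $b>0$ there are a point $z=(r,a)\in[0,1]\times[a(b),1]$, a number $\delta\in(0,b)$, a bounded open set $U\subset\X$, and pairwise disjoint bounded open intervals $J_e\subset(\delta,\infty)$ with $u_e(\overline U)\subset J_e$, such that for every $\xi$:
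\begin{enumerate}[label=(\roman*),nosep]
\item $f:U\to\R^N$ is a submersion;
\item $\lambda(x;z)=M(f(x))-a$ for $x\in U$;
\item $f(U)$ meets $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_i(x)=\frac1N\sum_j|x_i-x_j|^2$ and $g=(g_1,\dots,g_N)$. On $\X$ we have $g_i=|x_i|^2+\frac1N\sum_j|x_j|^2$. Let $y^0$ be the regular $N$-gon, labeled cyclically, on the unit circle of a plane $\C\subset\R^D$. Moving $y_i^0$ with velocity $s_iy_i^0$, and recentering, gives $\dot u_{\{i,j\}}=(s_i+s_j)u_{\{i,j\}}$. Hence
\[
\sum_is_i\dot g_i=\frac1N\sum_{i<j}(s_i+s_j)^2u_{\{i,j\}}>0\qquad\text{for }s\ne0,
\]
and $g$ is a submersion at $y^0$.

Consider the torus of clouds with $y_1,\dots,y_{N-1}$ on the unit circle and $y_N=-\sum_{i<N}y_i$. For $e\ne e'$, the analytic function $u_e-u_{e'}$ is not identically zero on this torus. Indeed, if exactly one of the pairs contains $N$, take $y_1=\dots=y_{N-1}=1$, which gives the values $N^2$ and $0$. Otherwise, change $y_j$ to $-1$ for one index $j\in e\setminus e'$. The values are then $4$ and $0$ if neither pair contains $N$, and $(N-4)^2$ and $(N-2)^2$ if both do. So the $u_e$ are distinct on a dense subset of the torus. Moreover, rotating $y_1$ changes $|y_N|^2$ to first order at $y^0$, because $y_1^0$ and $y_N^0$ are not parallel. We can therefore choose $y$ in the torus, arbitrarily close to $y^0$, with distinct $u_e(y)$ and $|y_N|<1$. Then $g_1(y)=\dots=g_{N-1}(y)>g_N(y)$.

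Choose such a $y$, a ball $U_0\subset\X$ around it, and numbers $0<r_1<r_2$, so that the following hold on $\overline U_0$: the $u_e$ are positive with disjoint ranges; $g$ is a submersion; $g_i>g_N$ for $i<N$; and the sides of the polygon are shorter than $r_1$, while its diagonals are longer than $r_2$. As $\rho\to0$,
\[
\frac{1-f_i(\rho x)}{|\kappa_0'(0)|\,\rho^2}\longrightarrow g_i(x)\quad\text{in }C^1(\overline U_0),\text{ uniformly in }\xi,
\]
since the $\kappa_\xi$ are uniformly bounded in $C^2[0,1]$. Put $U=\rho U_0$. For small $\rho$ and every $\xi$, statement (i) holds and $\min_{i\le N}f_i=M(f)$ on $U$. The rescaled map also takes the value $g(y)$: restrict it to a small $N$-dimensional disc through $y$ on which $g$ is a diffeomorphism, and use the homotopy invariance of the degree. This gives (iii).

Set $r=\rho(r_1+r_2)/2$ and $a=1-C\rho^2$, with $C$ a large constant. For small $\rho$ we have $z\in[0,1]\times[a(b),1]$ and, on $U$,
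\[
0<M(f)-a\le C\rho^2<\rho(r_2-r_1)/2.
\]
For $\epsilon<\rho(r_2-r_1)/2$, the Rips complex of the whole cloud at both scales $r\pm\epsilon$ is the $N$-cycle. If $\epsilon\le M(f)-a$, both complexes in the definition of $\lambda$ equal this cycle. If $\epsilon$ is slightly larger, the smaller complex is a union of paths and the map is zero. The maps for still larger $\epsilon$ factor through this one. This proves (ii). Finally choose the $J_e$ and $\delta$, which is possible because the sets $u_e(\overline U)$ are disjoint compact intervals in $(0,\infty)$.
\end{proof}

The next proposition is the core of the argument.

\begin{proposition}\label{prop:one}
Let $z$ and $\delta$ be as in Lemma~\ref{lem:polygon}, and call $\xi_l$ \emph{free} if $\supp\phi_l\subset(\delta,\infty)$. Let $Q$ be a nonzero $G$-invariant real-analytic function on $\X$, and fix any values of the coefficients that are not free. Then $T_zQ\ne0$ for almost every choice of the free coefficients.
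\end{proposition}

\begin{proof}
Call $x^*\in U$ a \emph{good point} for $\xi$ if $f(x^*)\in\Gamma$ and $Q(x^*)\Pi(x^*)\ne0$.

\step{Step 1: almost every $\xi$ has a good point.}
The set of $\xi$ having a good point is open, by Lemma~\ref{lem:polygon}(i). For each $e$, choose finitely many $\phi_l$ supported in $J_e$ with no common zero on $u_e(\overline U)$. Let $t\in(-1,1)^L$ collect all their coefficients, and fix the other coefficients. If $\supp\phi_l\subset J_e$ and $e=\{i,j\}$, then on $U$
\begin{equation}\label{eq:df}
\frac{\partial f}{\partial\xi_l}=\frac1N\,\phi_l(u_e)\,(\mathbf e_i+\mathbf e_j).
\end{equation}
The vectors $\mathbf e_i+\mathbf e_j$ span $\R^N$. So $f$ is a submersion in $t$ for fixed $x$, as well as in $x$ for fixed $t$. Consequently $\Sigma=\{(t,x):x\in U,\ f(x)\in\Gamma\}$ is a manifold, and both of its projections are submersions. The zero set of $Q\Pi$ is null in $U$, so its preimage is null in $\Sigma$. By Fubini's theorem in charts, this preimage is null in the fiber over almost every $t$. Every fiber is nonempty by Lemma~\ref{lem:polygon}(iii), so almost every fiber contains a good point. Integrating over the other coefficients completes the step.

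\smallskip
Suppose now that the closed set $\Zs$ of free coefficients with $T_zQ=0$ has positive probability. By Step 1, we can choose $\xi^*$ that has a good point $x^*$ and all of whose neighborhoods meet $\Zs$ in positive probability. We will derive a contradiction.

\step{Step 2: localization.}
There are open intervals $I_e$, with $u_e(x^*)\in I_e\subset J_e$, such that every $x\in\X$ having a squared distance in each $I_e$ lies in $GU$. Otherwise, shrink the intervals to points. Each offending cloud has exactly one squared distance in each interval, so a subsequence converges to a cloud with the same multiset of distances as $x^*$. By Lemma~\ref{lem:bk} the limit lies in the open set $GU$, which is impossible.

Let $\Omega=\{x\in\X:u_e(x)\in I_e\text{ for all }e\}$. This set is open, bounded and $O(D)$-invariant, and its images $\pi\Omega$, for $\pi\in S_N$, are disjoint. A cloud in $U$ that has a squared distance in each $I_e$ lies in $\Omega$, because the $J_e$ are disjoint. It follows that the clouds having a squared distance in each $I_e$ form exactly the set $\bigsqcup_\pi\pi\Omega$, and that $\Omega\subset O(D)U$. In particular, \eqref{eq:df} and statements (i) and (ii) of Lemma~\ref{lem:polygon} hold on $\Omega$.

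\step{Step 3: a nonzero distribution.}
Consider the distribution $\mathcal D=\prod_{i<j\le N}(\partial_i+\partial_j)M$ on $\R^N$. Since $M$ does not depend on $v_N$,
\[
\mathcal D=\prod_{i<j<N}(\partial_i+\partial_j)\;\partial_1\cdots\partial_{N-1}M.
\]
Where all $v_i>c$, we have $M(v)=c+\int_c^\infty\prod_{i<N}\one[v_i>s]\,ds$. Hence $\partial_1\cdots\partial_{N-1}M$ is a positive multiple of Lebesgue measure on $\Gamma$. As $N-1\ge3$, no vector $\mathbf e_i+\mathbf e_j$ with $i<j<N$ lies in $\Gamma$. In the splitting $\R^N=\Gamma\oplus\Gamma^\perp$, we therefore have $\mathcal D=1\otimes P(\partial)\delta_0$, where $\delta_0$ is the Dirac mass and $P$ is a product of nonzero linear forms. Thus $\supp\mathcal D=\Gamma$.

For $\chi\in C_c^\infty(\Omega)$, let $f_*(Q\chi)$ be the density of the pushforward of $Q\chi\,dx$ under $f$. Because $f$ is a submersion, this density is smooth and compactly supported. It depends continuously on $\xi$ in $C_c^\infty(\R^N)$, and smoothly on any finite set of coefficients. Define a distribution on $\Omega$ by
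\[
\Psi_\xi(\chi)=\langle\mathcal D,f_*(Q\chi)\rangle.
\]
In local coordinates whose first $N$ components are $f$, it equals $\mathcal D\otimes1$ multiplied by $Q$ and by a positive Jacobian. Since $f(x^*)\in\Gamma$ and $Q(x^*)\ne0$, we get $\Psi_{\xi^*}\ne0$.

We claim that there are indices $l_e$, with $\supp\phi_{l_e}\subset I_e$, such that
\begin{equation}\label{eq:nonzero}
\Psi_{\xi^*}(\psi)\ne0\qquad\text{for }\psi=\prod_e\phi_{l_e}(u_e).
\end{equation}
The distribution $\Psi_{\xi^*}$ is $O(D)$-invariant, so it is nonzero on some $O(D)$-invariant test function. Approximate this function by polynomials, locally uniformly with all derivatives, and average them over $O(D)$. By the first fundamental theorem for the orthogonal group \cite{Wey39}, the averages are polynomials in the inner products $\langle x_i-x_N,x_j-x_N\rangle$, and hence in the $u_e$. Multiply them by a cutoff $\prod_e\chi_e(u_e)$, with $\chi_e\in C_c^\infty(I_e)$, that equals one on the support of the test function. It follows that $\Psi_{\xi^*}$ is nonzero on some product $\prod_e\psi_e(u_e)$ with $\psi_e\in C_c^\infty(I_e)$. Approximating each $\psi_e$ by linear combinations of the $\phi_l$ gives \eqref{eq:nonzero}.

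\step{Step 4: a mixed difference.}
Regard $T_zQ$ as a function of the $\binom N2$ free coefficients $t_e=\xi_{l_e}$, with all others fixed. Choose $\chi_e\in C_c^\infty(I_e)$ equal to one on $\supp\phi_{l_e}$, and let $\chi=\prod_e\chi_e(u_e)$. By invariance under $S_N$,
\[
T_zQ=F_1(t)+F_2(t),\qquad F_1=N!\int Q\chi\lambda\,dx,\qquad F_2=\int Q\Big(1-\sum_{\pi\in S_N}\chi\circ\pi\Big)\lambda\,dx.
\]
If $x$ has a squared distance in every $\supp\phi_{l_e}$, then the bracket in $F_2$ vanishes at $x$, by Step 2. If not, $\lambda(x;z)$ is independent of at least one $t_e$. In both cases the integrand of $F_2$ has alternating sum zero over the vertices of any axis-parallel box in the variables $t$. So the same is true of $F_2$.

By Lemma~\ref{lem:polygon}(ii), $F_1=N!\int(M-a)\,f_*(Q\chi)\,dv$. This is smooth in $t$, and
\[
\Big(\prod_e\frac{\partial}{\partial t_e}\Big)F_1=N!\,N^{-\binom N2}\,\Psi_\xi(\psi).
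\]
With $M$ replaced by a smooth function, this identity follows from the chain rule, \eqref{eq:df} and $\chi\psi=\psi$, since $f$ is affine in $t$. Both sides are pairings of $M$ with test functions, so it holds for $M$ itself by mollification. Therefore the alternating sum of $T_zQ$ over the vertices of a box is a nonzero constant times the integral of $\Psi_\xi(\psi)$ over the box.

\step{Step 5: conclusion.}
By \eqref{eq:nonzero} and continuity, $\Psi_\xi(\psi)$ has constant nonzero sign on a neighborhood $\mathcal O$ of $\xi^*$ that is a product of intervals. Since $\Zs\cap\mathcal O$ has positive probability, we can fix all coefficients other than $t$ so that the corresponding slice of $\Zs\cap\mathcal O$ has positive Lebesgue measure. A set of positive measure contains all vertices of some small axis-parallel cube, by continuity of translation in $L^1$. The alternating sum of $T_zQ$ over these vertices is zero. But the cube lies in $\mathcal O$, so the sum is nonzero by Step 4. This is the desired contradiction.
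\end{proof}

The exceptional kernels in Proposition~\ref{prop:one} depend on $Q$. We remove this dependence by using several scales. Put $b_0=1$. Given $b_j$, let $z_j$ and $\delta_j$ be supplied by Lemma~\ref{lem:polygon}, and put $b_{j+1}=\delta_j/4$. The points $z_0,z_1,\dots\in[0,1]^2$ are deterministic and are fixed from now on.

\begin{proposition}\label{prop:family}
Let $V\subset\R^q$ be open and let $(v,x)\mapsto Q_v(x)$ be real analytic on $V\times\X$, with each $Q_v$ nonzero and $G$-invariant. For almost every kernel, there is no $v\in V$ with $T_{z_0}Q_v=\dots=T_{z_q}Q_v=0$.
\end{proposition}

\begin{proof}
The set of $\xi$ for which such a $v$ exists is $\sigma$-compact, hence measurable. We may therefore compute its probability by iterated integration.

Let $A_j=\{l:\supp\phi_l\subset(\delta_j,\infty)\}$ and $A_{-1}=\emptyset$. These sets increase with $j$. By Lemma~\ref{lem:local}, $T_{z_j}$ does not depend on the coefficients indexed by $A_{j-1}$. Reveal the coefficients outside $A_q$ first, and then those in $A_j\setminus A_{j-1}$ for $j=q,q-1,\dots,0$. After stage $j$, the set
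\[
\Zs_j=\{v\in V:T_{z_j}Q_v=\dots=T_{z_q}Q_v=0\}
\]
is determined. We show by downward induction that, almost surely, $\Zs_j$ is covered by countably many connected analytic submanifolds of $V$ of dimension at most $j-1$. For $j=0$ this says that $\Zs_0$ is empty.

The claim holds for $\Zs_{q+1}=V$. Given such a cover of $\Zs_{j+1}$, pick one point $v$ on each manifold. By Proposition~\ref{prop:one}, for almost every choice of the coefficients at stage $j$, we have $T_{z_j}Q_v\ne0$ at all of these countably many points. The function $v\mapsto T_{z_j}Q_v$ is analytic, since $\lambda(\cdot\,;z_j)$ is bounded with compact support. It is thus a nonzero analytic function on each manifold of the cover. At each of its zeros, some partial derivative in a chart (possibly of order zero) vanishes and has nonzero gradient. So its zeros are covered by countably many analytic hypersurfaces of these manifolds, which completes the induction.
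\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
For each $k$, apply Proposition~\ref{prop:family} to the family of nonzero $G$-invariant polynomials of degree at most $k$. We find that, for almost every kernel, each nonzero invariant polynomial $P$ has $T_{z_j}P\ne0$ for some $j$. Fix such a kernel.

Let $Q\ne0$ be the difference of the shape densities of $X$ and $X'$. Let $P$ be the first nonzero homogeneous term of its Taylor series at $0$, say of degree $k$. Then $P$ is invariant, and we choose $z=z_j$ with $T_zP\ne0$. A change of variables gives
\[
h^{-m}\big(\mu_X^h(z)-\mu_{X'}^h(z)\big)=\int_\X Q(hx)\lambda(x;z)\,dx.
\]
By Lemma~\ref{lem:local}, the right side is a real-analytic function of $h\in\R$. It equals $h^kT_zP+O(h^{k+1})$ near $0$, so it has finitely many zeros in $[0,h_0]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Almost every kernel satisfies Theorem~\ref{thm:ident} for all $N\ge D+2$ at once. Gromov's reconstruction theorem \cite{Gro99,Ver04} states that the laws of the distance matrices of finite independent samples determine a probability measure on a complete separable metric space, up to a measure-preserving isometry of supports. An isometry between subsets of $\R^D$ extends to $\R^D$. So these laws differ for $\nu$ and $\nu'$ at some sample size, and hence at every larger size. The samples are exchangeable, so their shape laws differ too, and they still differ after adding noise.
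\end{proof}

\section{Confidence Bands for Shapes: Optimality and Comparison with One Parameter}

We now ask how far apart the mean landscapes are. By \eqref{eq:upper}, the best one can hope for is a lower bound by a multiple of the Hellinger distance.

\begin{definition}[Analytic Model]
An \emph{analytic model} is a family of random clouds $Y_\theta$, indexed by a compact set $\Theta\subset\R^q$, of the form $Y_\theta=y(\theta,\omega)$, where $\omega$ has density $w(\theta,\cdot)$ with respect to a fixed probability measure $d\omega$. We require $y$ and $w$ to extend to a fixed complex neighborhood of $\Theta$ as uniformly bounded measurable functions that are holomorphic in $\theta$ and real for real $\theta$.
\end{definition}

Every finite list of bounded random clouds is an analytic model. This includes the sphere, torus and Klein bottle of \cite{GMW25}, with their bounded salt-and-pepper displacements. Other examples are uniform samples from ellipsoids or embedded tori whose axes or radii vary in a compact set, and finite mixtures of these with variable weights. We assume neither that $\theta$ is identifiable nor that the Fisher information is nonsingular.

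\begin{theorem}[Equivalence with the Hellinger Distance]\label{thm:hell}
Fix an analytic model and constants $\sigma_0,\eta>0$. There is an integer $J$ such that, for almost every kernel, there is $c>0$ with the following property. For all $\theta,\theta'\in\Theta$ and all $\sigma\ge\sigma_0$, the clouds $X=Y_\theta+\sigma Z$ and $X'=Y_{\theta'}+\sigma Z$ satisfy, at the single bandwidth $h=\eta\sigma$,
\[
c\,\Hel(X,X')\le\max_{0\le j\le J}|\mu_X^h(z_j)-\mu_{X'}^h(z_j)|\le\|\mu_X^h-\mu_{X'}^h\|_\infty\le\Hel(X,X').
\]
\end{theorem}

\begin{proof}
Only the first inequality needs proof. Put $s=1/\sigma$, and let $\gamma$ be the standard Gaussian density on $\X$. The shape density of $X/\sigma$ is $\gamma L_{\theta,s}$, where, with $\bar y=\bar y(\theta,\omega)$ the centered cloud,
\[
L_{\theta,s}(x)=\iint\exp\Big(s\langle x,g\bar y\rangle-\tfrac{s^2}2\langle\bar y,\bar y\rangle\Big)\,w(\theta,\omega)\,dg\,d\omega.
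\]
Let $\tau=(\theta,\theta',s)$ range over the compact set $\mathcal T=\Theta^2\times[0,1/\sigma_0]$, and put $\Phi_\tau=L_{\theta,s}-L_{\theta',s}$. Since $-\mathrm{Id}\in O(D)$ and $\cosh\ge1$, the functions $L_{\theta,s}$ are bounded below by a positive constant. Hence
\begin{equation}\label{eq:two}
\Hel(X,X')^2\le C\int_\X\Phi_\tau^2\,\gamma\,dx,\qquad
\mu_X^h(z_j)-\mu_{X'}^h(z_j)=\eta^m\,T_{z_j}\big[(\gamma\Phi_\tau)(\eta\,\cdot)\big].
\end{equation}

Fix orthonormal coordinates on $\X$, and give polynomials the inner product in which the monomials are orthonormal. Let $(P_k)$ be an orthonormal basis of the real $G$-invariant polynomials, with $P_k$ homogeneous of degree $d_k$. Then $|P_k(x)|\le|x|^{d_k}$, also for complex $x$, and at most $m^d$ of the $P_k$ have degree $d$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. Expanding the exponential gives
\[
\Phi_\tau=\sum_kc_k(\tau)P_k,\qquad|c_k(\tau)|\le C\,A^{d_k}/d_k!,
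\]
for a constant $A$, where the $c_k$ are holomorphic on a fixed complex neighborhood $W$ of $\mathcal T$ and real at real points.

Fix $\tau_0\in\mathcal T$. If all $c_k$ have zero germ at $\tau_0$, then $\Phi_\tau=0$ near $\tau_0$ and there is nothing to prove there. Otherwise, since the ring of germs is Noetherian, we may renumber so that $c_1,\dots,c_K$ generate the ideal of all the $c_k$. By Lemma~\ref{lem:cartan}, on one polydisc $W'$ around $\tau_0$ we have
\[
c_k=\sum_{i=1}^Kc_ig_{ik},\qquad|g_{ik}|\le C\,A^{d_k}/d_k!.
\]
For $k\le K$ we take $g_{ik}=\one[i=k]$. For real $\tau\in W'$, define
\[
S_i(\tau,x)=\sum_k\operatorname{Re}g_{ik}(\tau)\,P_k(x).
\]
These functions are real analytic in $(\tau,x)$, invariant in $x$, and bounded by $Ce^{mA|x|}$. They satisfy $\Phi_\tau=\sum_{i\le K}c_i(\tau)S_i(\tau,\cdot)$. Writing $\mathbf c=(c_1,\dots,c_K)$, the first part of \eqref{eq:two} gives
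\begin{equation}\label{eq:helc}
\Hel(X,X')\le C\,|\mathbf c(\tau)|.
\end{equation}

For each $\tau$ the functions $S_i(\tau,\cdot)$ are linearly independent, as their coefficients on $P_1,\dots,P_K$ form the identity matrix. So Proposition~\ref{prop:family} applies to the family
\[
Q_{\tau,\mathbf v}(x)=\gamma(\eta x)\sum_{i=1}^Kv_iS_i(\tau,\eta x),\qquad\tau\in W'\text{ real},\quad\mathbf v\in\R^K\setminus\{0\}.
\]
For almost every kernel, the function $\max_{j\le2q+1+K}|T_{z_j}Q_{\tau,\mathbf v}|$ is therefore positive. It is continuous, and homogeneous of degree one in $\mathbf v$. So it is at least $c'|\mathbf v|$, for some $c'>0$, when $\tau$ lies in a fixed compact neighborhood of $\tau_0$ in $W'$. Take $\mathbf v=\mathbf c(\tau)$ and combine this with \eqref{eq:two} and \eqref{eq:helc}. This proves the inequality on that neighborhood. The neighborhoods do not depend on the kernel, and finitely many of them cover $\mathcal T$.
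\end{proof}

The theorem turns a band for the mean landscape into a confidence set for the shape, and gives the sample complexity of the resulting test.

\begin{corollary}[Optimality of Confidence Bands]\label{cor:bands}
In the setting of Theorem~\ref{thm:hell}, the following hold for all $\theta,\theta'\in\Theta$ and $\sigma\ge\sigma_0$.
\begin{enumerate}[label=(\roman*)]
\item Given a confidence band for $\mu_X^h$ of half-width $t$, the parameters whose mean landscapes lie in the band form a confidence set with the same coverage and with Hellinger diameter at most $2t/c$.
\item Observe $n$ independent copies of each of $X$ and $X'$. At $z_0,\dots,z_J$, surround each empirical mean landscape by intervals of half-width $t_n=\sqrt{\log(4(J+1)/\alpha)/(2n)}$, and reject equality of the shape laws if the two intervals at some $z_j$ are disjoint. This test has level $\alpha$, and it has power at least $1-\alpha$ when
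\[
n>\frac{8\log(4(J+1)/\alpha)}{c^2\,\Hel(X,X')^2}.
\]
\item Any test that sees each of these clouds up to isometry and relabeling, and has level at most $1/4$ and power at least $3/4$, requires $n\ge1/(4\,\Hel(X,X')^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Two functions in the band differ by at most $2t$, which gives (i). By Hoeffding's inequality, all $2(J+1)$ intervals in (ii) contain their means with probability at least $1-\alpha$. On this event the test accepts if the shape laws agree, and rejects if $c\,\Hel(X,X')>4t_n$. For (iii), compare the hypotheses $(\theta,\theta)$ and $(\theta,\theta')$. The total variation distance between the laws of the data must be at least $1/2$. It is at most $\sqrt n\,\Hel(X,X')$, because the squared Hellinger distance is subadditive over products.
\end{proof}

Part (i) applies to the bootstrap bands of \cite{GMW25}, whose width is of order $n^{-1/2}$.

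\heading{One Parameter Does Not Suffice.}
Let $\beta_p^{s,t}(x)$ be the rank of the map in degree-$p$ homology between the Vietoris--Rips complexes of $x$ at scales $0\le s\le t$. The $k$th single-parameter landscape at $r\ge0$ is $\int_0^r\one[\beta_p^{r-\epsilon,r+\epsilon}\ge k]\,d\epsilon$. Rescaling the cloud only rescales this function, so there is no bandwidth to vary.

\begin{theorem}[Failure of Single-Parameter Landscapes]\label{thm:single}
Let $N\ge5$ and $\sigma>0$. There are noisy clouds $X=Y+\sigma Z$ and $X'=Y'+\sigma Z$ with different shape laws such that $\beta_p^{s,t}(X)$ and $\beta_p^{s,t}(X')$ have the same law for each $p$, $s$ and $t$. In particular, their mean single-parameter landscapes agree at all levels and in all degrees. Each of $Y$ and $Y'$ is obtained by drawing a smooth density at random from a finite list and sampling $N$ independent points from it.
\end{theorem}

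\begin{proof}
On $(\R^D)^N$, with $\Delta_i$ the Laplacian in $x_i$, define the $G$-invariant functions
\[
B=e^{-|x|^2/(4\sigma^2)}\prod_{e\ne e'}(u_e-u_{e'})^{2N+2},\qquad Q=\Delta_1\cdots\Delta_NB.
\]
Let $\mathcal C$ be the open set of clouds with a given strict ordering of the $u_e$. These finitely many sets partition $(\R^D)^N$ up to a null set. On $\mathcal C$, the Rips complex at a given scale is determined by its number of edges. Hence $\one[\beta_p^{s,t}\ge k]$ agrees on $\mathcal C$ with a linear combination of the constant function, the indicators $\one[u_e\le s^2]$ and $\one[u_{e'}\le t^2]$, and products of two such indicators. Each term $F$ involves at most four points, so it is independent of some $x_i$. The function $B$ vanishes to order at least $2N+2$ on $\partial\mathcal C$, so $\one_{\mathcal C}B$ is of class $C^{2N}$, with rapidly decaying derivatives. Integrating first in $x_i$ gives
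\[
\int_{\mathcal C}QF\,dx=\int F\,\Delta_1\cdots\Delta_N(\one_{\mathcal C}B)\,dx=0.
\]
Summing over terms and orderings, we obtain
\begin{equation}\label{eq:orth}
\int Q\,\one[\beta_p^{s,t}\ge k]\,dx=0\qquad\text{for all }p,k,s,t.
\end{equation}

The Fourier transform $\widehat Q(\zeta)=(-1)^N\widehat B(\zeta)\prod_i|\zeta_i|^2$ is a polynomial times $e^{-\sigma^2|\zeta|^2}$. So $Q$ is the convolution of the density of $\sigma Z$ with a function $Q_0=P\,e^{-|x|^2/(2\sigma^2)}$, where $P$ is a real polynomial symmetric in $x_1,\dots,x_N$, and $\int Q_0=0$. Choose $d$ with $\deg P\le2d$. Among the polynomials on $\R^D$ of degree at most $2d$, the positive ones have nonempty interior, so their $N$th tensor powers span all symmetric tensors (compare \cite{KS06}). Hence $Q_0=\sum_jw_j\,p_j^{\otimes N}$, a finite sum, with smooth probability densities $p_j$ and $\sum_jw_j=0$.

Let $Y$ and $Y'$ be the mixtures given by the positive and by the negative weights, respectively, normalized to total mass one. The densities of $X$ and $X'$ then differ by a nonzero multiple of $Q$, and \eqref{eq:orth} gives the equality of laws. Since $Q$ is invariant and centering is the orthogonal projection onto $\X$, the Fourier transform of the difference of the shape laws is a nonzero multiple of $\widehat Q|_\X$. As $\widehat B(0)>0$, this does not vanish at small $\zeta\in\X$ with all $\zeta_i\ne0$.
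\end{proof}

By Theorem~\ref{thm:ident}, the first two-parameter landscape in degree one separates these clouds in mean, for almost every kernel and all sufficiently small bandwidths.

\section{Discussion}

For noisy point clouds and almost every kernel, the mean landscapes targeted by the bands of \cite{GMW25} identify the law of the data up to isometry. On analytic models, comparing bands needs at most a constant multiple of the number of clouds that a likelihood ratio test needs, however close the shapes are and however large the noise is. Means of single-parameter Vietoris--Rips landscapes do not have the first property, so the density parameter adds information that further levels or homological degrees cannot supply.

The results have three limitations. First, they concern almost every perturbation of a kernel, and we have not proved them for the unperturbed Gaussian kernel. For Theorem~\ref{thm:ident}, it would suffice to show that no nonzero invariant polynomial is annihilated by all the $T_{z_j}$. Second, the constant $c$ in Theorem~\ref{thm:hell} is not explicit. It depends on $N$, the model, $\sigma_0$, $\eta$ and the kernel, and since the proof uses rare clouds that form a small polygon, the value it yields will be very small. Third, the examples in Theorem~\ref{thm:single} are mixtures of independent samples of a fixed size, so they do not rule out a single-parameter version of Corollary~\ref{cor:iid}. Obtaining constants of practical size, perhaps by optimizing the kernel, is the natural next problem.

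\end{document}
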